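# A short proof of the Sard theorem for Clarke critical values of subanalytic Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bolte, Daniilidis, Lewis and Shiota proved that a locally Lipschitz subanalytic function is constant on each connected component of its Clarke critical set. We derive this theorem from one application of the curve selection lemma, followed by a comparison of orders of vanishing. The argument uses no Whitney stratification, no Puiseux theorem with parameters and no earlier Sard-type theorem. In the last section we adapt it to continuous subanalytic functions.

**Key words** Clarke critical point, curve selection lemma, Morse-Sard theorem, nonsmooth analysis, subanalytic function.

**AMS Subject Classification** *Primary* 49J52; *Secondary* 26B05, 32B20

## 1 Introduction

For real analytic functions, Sard's theorem has a familiar short proof. If $f$ were not locally constant on its critical set, the curve selection lemma would produce an arc of critical points along which $f$ varies, and this contradicts the chain rule. The purpose of this note is to give a proof of the same kind for nonsmooth functions.

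A point $x$ is *Clarke critical* for a locally Lipschitz function if subgradients at points arbitrarily close to $x$ have convex combinations arbitrarily close to zero. The classical argument does not apply as it stands: these subgradients are attached to points off the arc, about which the chain rule along the arc says nothing. Bolte, Daniilidis, Lewis and Shiota [5, Theorem 7] showed nevertheless that *a locally Lipschitz subanalytic function on an open subset of $\mathbb R^n$ is constant on each connected component of its Clarke critical set.*

Their proof straightens a path of critical points, divides it according to the behaviour of the limiting subgradients, and perturbs the pieces. It depends on a Sard theorem for limiting-critical points and on a path perturbation lemma, both from [3], and through them on Pawłucki's Puiseux theorem with parameters [14]. The simplest earlier proof known to us is a later one by the same authors [6], which also covers lower semicontinuous definable functions. It constructs a nonvertical Whitney stratification of the graph, establishes a projection formula for Clarke subgradients, and applies the smooth Sard theorem on each stratum. Both proofs must control limits of subgradients along an entire path or stratum. Pawłucki's theorem supplies this control in the first, and Whitney's condition (a) in the second.

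Our observation is that no such control is needed if curve selection is applied to the point $x$ *together with* the $n+1$ nearby points that carry the subgradients. Normalize $f(a)=0$ at the point $a$ under study, and require both the distances from $x$ to the nearby points and the norm of the convex combination to be at most $f(x)^2$. We obtain $n+2$ analytic arcs in a single parameter. Averaging the chain rules along the nearby arcs shows that if $f(x(t))$ vanishes to order $p\ge1$, then it vanishes to order at least $2p$, which is absurd. From subanalytic geometry we use only curve selection and stability under first-order definitions, two basic facts that also underlie the earlier proofs.

The individual ingredients are known. Comparing orders along a selected arc is the method of Milnor [13], and is a standard route to the Bochnak-Łojasiewicz inequality ([2]; see [16, Lemma 2.2.8]). The principle that small tame functions have small derivatives is used, with parameters, in Ioffe's Sard theorem [12, Propositions 5 and 6]. Its one-variable form lies behind the semismoothness results of Bolte-Daniilidis-Lewis [4] and Davis-Drusvyatskiy [7]. Our approximate critical points are essentially those of Goldstein [10], and the reduction to $n+1$ nearby points appears in [5, Proposition 9]. What we have not found in the literature is the joint selection of all these points, with a tolerance tied to the value of $f$.

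Section 2 collects the tools and Section 3 contains the proof. Section 4, which is not needed for the main result, treats continuous subanalytic functions.

## 2 Preliminaries

General references are Rockafellar-Wets [15] for nonsmooth analysis, and Bierstone-Milman [1] and van den Dries-Miller [9] for subanalytic geometry.

Throughout, $U\subset\mathbb R^n$ is open and nonempty, and $f:U\to\mathbb R$ is subanalytic, meaning that its graph is a subanalytic subset of $U\times\mathbb R$. This holds in particular if the graph is subanalytic in $\mathbb R^{n+1}$. In Sections 2 and 3 we also assume that $f$ is locally Lipschitz. By *weights* we mean finitely many nonnegative numbers with sum $1$.

**Definition 1 (subdifferentials)** Let $x\in U$.

(i) The *Fréchet subdifferential* $\hat\partial f(x)$ consists of the vectors $v\in\mathbb R^n$ such that
$$f(y)\ge f(x)+\langle v,y-x\rangle+o(\|y-x\|)\quad\text{as }y\to x.$$

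(ii) The *limiting subdifferential* $\partial f(x)$ consists of the limits of sequences $v_k\in\hat\partial f(y_k)$ with $y_k\to x$.

(iii) The *Clarke subdifferential* $\partial^\circ f(x)$ is the closed convex hull of $\partial f(x)$.

It follows from (i) that if $f$ is $L$-Lipschitz near $x$, then $\|v\|\le L$ for all $v\in\hat\partial f(x)$.

**Definition 2 (critical points)** A point $x\in U$ is *Clarke critical* if $0\in\partial^\circ f(x)$. For $\varepsilon>0$, it is *$\varepsilon$-critical* if there are points $x_0,\dots,x_n\in U$, vectors $v_i\in\hat\partial f(x_i)$ and weights $\lambda_i$ such that
$$\|x_i-x\|\le\varepsilon\quad(0\le i\le n),\qquad \Big\|\sum_i\lambda_iv_i\Big\|\le\varepsilon.$$

**Remark 1** A Clarke critical point $x$ is $\varepsilon$-critical for every $\varepsilon>0$. Indeed, some convex combination of elements of $\partial f(x)$ has norm less than $\varepsilon$, and by Carathéodory's theorem $n+1$ elements suffice. Replace each of them by a sufficiently close Fréchet subgradient at a point within $\varepsilon$ of $x$.

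We need only the most elementary chain rule, which does not use the Lipschitz assumption.

**Proposition 3 (chain rule)** *Let $\gamma:(0,1)\to U$ be a curve such that $\gamma$ and $f\circ\gamma$ are differentiable at $t$. Then*
$$(f\circ\gamma)'(t)=\langle v,\dot\gamma(t)\rangle\quad\text{for all }v\in\hat\partial f(\gamma(t)).$$

**Proof.** Definition 1(i) gives $f(\gamma(t+h))-f(\gamma(t))\ge h\langle v,\dot\gamma(t)\rangle+o(|h|)$. Divide by $h$ and let $h\to0$ from each side. $\square$

The next two facts are classical. The first is a consequence of Gabrielov's complement theorem (see [8], [9]). For the second see [11] or [9, 1.17].

**Proposition 4 (subanalytic sets)**

(i) (stability) *Suppose that a bounded set $A\subset\mathbb R^m$ is defined from polynomial inequalities and bounded subanalytic sets by finitely many Boolean operations and quantifiers over real variables. Then $A$ is subanalytic.*

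(ii) (curve selection) *If $A\subset\mathbb R^m$ is subanalytic and $b\in\operatorname{cl}A$, there is a real analytic map $\gamma:(-1,1)\to\mathbb R^m$ with $\gamma(0)=b$ and $\gamma(t)\in A$ for $0<t<1$.*

If $B$ is an open ball with $\operatorname{cl}B\subset U$, the graph of $f|_B$ is a bounded subanalytic subset of $\mathbb R^{n+1}$. For $x\in B$, the relation $z=f(x)$ may therefore be used in (i). So may the relation $v\in\hat\partial f(x)$, which reads
$$\forall\eta>0\ \ \exists\delta>0\ \ \forall y\in B:\quad \|y-x\|<\delta\ \Rightarrow\ f(y)\ge f(x)+\langle v,y-x\rangle-\eta\|y-x\|.$$

## 3 The Sard theorem for subanalytic Lipschitz functions

The whole argument is contained in the following lemma.

**Lemma 5** *Every $a\in U$ has a neighbourhood $V\subset U$ such that, for every $\varepsilon>0$ and every $\varepsilon$-critical point $x\in V$,*
$$|f(x)-f(a)|^2\le\varepsilon.$$

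**Proof.** We may assume that $f(a)=0$. Let $B$ be an open ball centred at $a$, with $\operatorname{cl}B\subset U$, on which $f$ is $L$-Lipschitz. Let $A$ be the set of tuples $(x,z,x_0,z_0,\dots,x_n,z_n)$ such that
$$x,x_i\in B,\qquad z=f(x)\ne0,\qquad z_i=f(x_i),\qquad\|x_i-x\|\le z^2\qquad(0\le i\le n)\tag{1}$$
and
$$\Big\|\sum_i\lambda_iv_i\Big\|\le z^2\quad\text{for some }v_i\in\hat\partial f(x_i)\text{ and some weights }\lambda_i.\tag{2}$$
The set $A$ is bounded, and it is subanalytic by Proposition 4(i).

Suppose that the lemma fails at $a$. Then there are $\varepsilon_k$-critical points $x^k\to a$ with $0<\varepsilon_k<f(x^k)^2$. Since $\varepsilon_k\to0$, the points $x_i^k$ given by Definition 2 also tend to $a$. The corresponding tuples lie in $A$ for large $k$, so $(a,0,\dots,a,0)\in\operatorname{cl}A$.

Curve selection now provides analytic maps $x(t),z(t),x_i(t),z_i(t)$ on $(-1,1)$ which satisfy (1) and (2) for $0<t<1$, with $z(0)=0$. As $z$ is not identically zero,
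$$z(t)=ct^p+O(t^{p+1})\qquad\text{for some }c\ne0\text{ and some integer }p\ge1.\tag{3}$$
By (1) and the Lipschitz property, $x_i-x$ and $z_i-z$ are $O(t^{2p})$ as $t\searrow0$. They are analytic, so their Taylor series contain no term of degree less than $2p$. Hence
$$\dot x_i-\dot x=O(t^{2p-1}),\qquad\dot z_i-\dot z=O(t^{2p-1}).\tag{4}$$

For each $t\in(0,1)$ choose $v_i$ and $\lambda_i$ as in (2). The choice is arbitrary, since these quantities will not be differentiated. Proposition 3 gives $\dot z_i=\langle v_i,\dot x_i\rangle$. Multiplying by $\lambda_i$, summing and rearranging, we obtain
$$\dot z=\Big\langle\sum_i\lambda_iv_i,\ \dot x\Big\rangle+\sum_i\lambda_i\langle v_i,\dot x_i-\dot x\rangle-\sum_i\lambda_i(\dot z_i-\dot z).\tag{5}$$
The first term on the right is $O(t^{2p})$ by (2), because $\dot x$ is bounded near $0$. The other two are $O(t^{2p-1})$ by (4), because $\|v_i\|\le L$. Thus $\dot z=O(t^{2p-1})$, and so $z=O(t^{2p})$. This contradicts (3). $\square$

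**Theorem 6 (main result; [5, Theorem 7])** *Let $f:U\to\mathbb R$ be locally Lipschitz and subanalytic on a nonempty open set $U\subset\mathbb R^n$, and put*
$$S:=\{x\in U:\ 0\in\partial^\circ f(x)\}.$$
*Then $f|_S$ is locally constant. In particular, $f$ is constant on each connected component of $S$.*

**Proof.** Let $a\in U$ and let $V$ be given by Lemma 5. By Remark 1, each $x\in S\cap V$ satisfies $|f(x)-f(a)|^2\le\varepsilon$ for all $\varepsilon>0$. Therefore
$$f(x)=f(a)\quad\text{for all }x\in S\cap V.\tag{6}$$
Taking $a\in S$ shows that $f|_S$ is locally constant, hence constant on every connected subset of $S$. $\square$

**Corollary 7 (Clarke critical values)** *For $f$ and $S$ as in Theorem 6, the set $f(S\cap K)$ is finite for every compact $K\subset U$. Consequently $f(S)$ is at most countable.*

**Proof.** Finitely many neighbourhoods $V$ as in (6) cover $K$, and $U$ is a countable union of compact sets. $\square$

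## 4 An extension to continuous subanalytic functions

We now assume only that $f$ is continuous and subanalytic. As in [5, Section 4], the Clarke subdifferential is then
$$\partial^\circ f(x)=\overline{\operatorname{co}}\,\big(\partial f(x)+\partial^\infty f(x)\big),\tag{7}$$
where $\partial^\infty f(x)$ consists of the limits of sequences $\tau_kw_k$ with $\tau_k\searrow0$, $w_k\in\hat\partial f(y_k)$ and $y_k\to x$.

The Lipschitz constant served only to estimate the last two terms of (5). We can dispense with it by including the corresponding quantities in the tolerance. Given $x\in U$ and a finite family of points $x_i\in U$, vectors $v_i\in\hat\partial f(x_i)$ and weights $\lambda_i$, set
$$D:=\Big\|\sum_i\lambda_iv_i\Big\|+\sum_i\lambda_i\|v_i\|\,\|x_i-x\|+\sum_i\lambda_i|f(x_i)-f(x)|.\tag{8}$$

**Proposition 8** *Let $f:U\to\mathbb R$ be continuous and subanalytic, and let $B$ be an open ball centred at $a$ with $\operatorname{cl}B\subset U$. There are a neighbourhood $V\subset B$ of $a$ and a constant $C>0$ such that*
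$$|f(x)-f(a)|\le CD$$
*for all $x\in V$ and all finite families as above with $x_i\in B$.*

**Proof.** Assume that $f(a)=0$. For fixed $x$, the number $D$ depends only on the weighted mean of the vectors
$$\big(v_i,\ \|v_i\|\,\|x_i-x\|+|f(x_i)-f(x)|\big)\in\mathbb R^{n+1}.$$
By Carathéodory's theorem it suffices to consider families indexed by $0\le i\le n+1$. Let $A$ be the set of tuples $(s,x,z,x_0,z_0,\dots,x_{n+1},z_{n+1})$ such that
$$0<s\le1,\qquad x,x_i\in B,\qquad z=f(x)\ne0,\qquad z_i=f(x_i),$$
and $D\le s|z|$ for some $v_i\in\hat\partial f(x_i)$ and some weights $\lambda_i$. This set is bounded and subanalytic.

If the statement fails, then for every $k\ge1$ the set $A$ contains a tuple with $s=1/k$ and $\|x-a\|<1/k$. These tuples have a cluster point, at which $s=z=0$. Select an analytic arc that starts at this point and lies in $A$ for $0<t<1$. For each such $t$ choose $v_i,\lambda_i$ with $D\le s|z|$. Relations (3) and (5) hold as before.

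Every vector-valued map $u$ that is analytic near $0$ satisfies $t\|\dot u(t)\|\le M\|u(t)\|$ for some $M$ and all small $t>0$. Indeed, either $u$ vanishes identically or $u(t)=t^qw(t)$ with $q\ge0$, $w$ analytic and $w(0)\neq0$. Apply this to $x_i-x$ and $z_i-z$, and enlarge $M$ so that also $t\|\dot x\|\le M$. Then (5) yields
$$t|\dot z|\le MD\le Ms|z|\quad\text{for all small }t>0.$$
This is impossible, since $t\dot z/z\to p\ge1$ while $s\to0$. $\square$

We thus recover the continuous subanalytic case of the Sard theorem of [6].

**Corollary 9** *The conclusions of Theorem 6 and Corollary 7 hold for every continuous subanalytic $f:U\to\mathbb R$, with $\partial^\circ f$ defined by (7).*

**Proof.** It suffices to prove (6) with $V$ as in Proposition 8. Let $x\in S\cap V$ and $\varepsilon>0$. There are weights $\mu_j$ and vectors $v_j\in\partial f(x)$, $w_j\in\partial^\infty f(x)$ with $\|\sum_j\mu_j(v_j+w_j)\|<\varepsilon$. Write
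$$v_j=\lim_k v_{jk},\qquad w_j=\lim_k\tau_{jk}w_{jk},$$
where $\tau_{jk}\searrow0$ and $v_{jk},w_{jk}$ are Fréchet subgradients at points tending to $x$.

Following the proof of [5, Proposition 9(i)], for large $k$ give $v_{jk}$ the weight $\mu_j(1-\tau_{jk})$ and $w_{jk}$ the weight $\mu_j\tau_{jk}$. As $k\to\infty$, the first term of (8) tends to $\|\sum_j\mu_j(v_j+w_j)\|$. The second tends to zero because the weighted vectors remain bounded, and the third tends to zero by continuity. Proposition 8 gives $|f(x)-f(a)|\le C\varepsilon$, and $\varepsilon$ is arbitrary. $\square$

**Remark 2** (a) If $f$ is $L$-Lipschitz on $B$, a family as in Definition 2 with $x,x_i\in B$ has $D\le(1+2L)\varepsilon$. For $x$ near $a$ and $\varepsilon$ small, Lemma 5 therefore improves to $|f(x)-f(a)|\le C(1+2L)\varepsilon$. The function $f(x)=|x|$ at $a=0$ shows that the linear rate is optimal.

(b) For continuous $f$, the middle term of (8) cannot be omitted. The function constructed in [5, Section 4] is strictly monotone along a segment, although near each point of that segment it has pairs of opposite gradients at distance $\rho\to0$. These gradients have norm $2/(\pi\rho)$. With equal weights, the first term of (8) vanishes and the third tends to zero, but the middle term remains equal to $2/\pi$.
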